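# The Sharp Multiplier Residual under the Restricted Robinson Constraint Qualification for Programs with Cardinality and Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** At a nonzero local minimizer of a cardinality-constrained program, the restricted Robinson constraint qualification makes the gradient of the Lagrangian vanish on the support. We determine how small this gradient can be made off the support when the remaining constraints are smooth inequalities. Suppose that $m$ inequalities are active and that $q$ units of cardinality are unused, where $1\le q<m$. Put $\varphi(t)=\min\{1,\sqrt{\log(em/t)/t}\}$. Up to absolute constants, the worst normalized residual in the maximum norm is $\varphi(q)$ for $q\le m/2$ and $1/(m\varphi(m-q))$ for $q>m/2$. Both orders are attained with linear data. The first follows from known sparse approximation methods. The second rests on a new Carathéodory-type theorem for positive combinations whose number of terms is close to the dimension.

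**Keywords** Cardinality constraint · Constraint qualification · Optimality condition · Approximate Carathéodory theorem

**Mathematics Subject Classification** 90C26 · 90C46 · 52A35

## 1 Introduction

A local minimizer that leaves part of its cardinality budget unused may move in any new coordinate, although not in all of them at once. It is therefore unclear how much a single Lagrange multiplier can say about such a point.

Pan, Luo and Xiu [1] gave two answers for cardinality-constrained cone programming. Their restricted Robinson constraint qualification (RRCQ) yields a multiplier for which the gradient of the Lagrangian vanishes on the support. A strict version of the RRCQ yields a unique Fréchet multiplier, for which the whole gradient vanishes if some cardinality is unused. For nonlinear programs, the RRCQ is the tailored Mangasarian–Fromovitz condition of [2]. Mehlitz [3] obtained the stronger conclusion under a linear independence condition, and Xiao and Ye [4] weakened the assumptions needed for M-stationarity. These results are qualitative. We know of no estimate of how close the RRCQ alone comes to producing a Fréchet multiplier.

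We settle this question, up to absolute constants, for inequality constraints. Let $E(m,q)$ be the worst normalized residual with $m$ active inequalities and $q$ unused units of cardinality (Definition 2.1). For $1\le q<m$, we prove

$$
E(m,q)\asymp\psi(m,q):=\begin{cases}\varphi(q),& q\le m/2,\\[2pt] \dfrac1{m\,\varphi(m-q)},& q>m/2,\end{cases}
\qquad \varphi(t):=\min\Big\{1,\sqrt{\frac{\log (em/t)}{t}}\Big\}. \tag{1}
$$

In particular, $E(m,q)E(m,m-q)\asymp1/m$. The residual stays of order $1$ during the first $\log m$ units of slack, and of order $1/m$ during the last $\log m$ units.

The underlying question is which margin guarantees that a positive combination of bounded vectors can be replaced by one with only $q$ terms, real coefficients being allowed. The closest earlier result is the approximate Carathéodory theorem in the maximum norm of Grønlund, Larsen and Mathiasen [5]; see also Reis and Rothvoss [6]. It gives the error $O(\varphi(q))$, and [5], extending Klein and Young [7], shows that this approximation error is optimal up to a small constant fraction of $m$. The first line of (1) is an adaptation of that work. For a dimension-dependent Euclidean theorem, see [8].

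Our main contribution is the second line of (1). There the bounds of [5,6] stay at $m^{-1/2}$, whereas the true order decreases to $1/m$ and has a logarithm in the denominator. Both the upper bound and the matching examples require new arguments.

Section 2 fixes the setting and states the results we quote. Section 3 proves the theorem on positive vectors, and Sect. 4 derives the optimality condition. Section 5 constructs the examples, and Sect. 6 concludes.

## 2 Preliminaries

Consider

$$
\min f(x)\quad\text{s.t.}\quad G(x)\le0,\ \ \|x\|_0\le s, \tag{2}
$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. Let $x^*\ne0$ be a local minimizer with support $\Gamma$ and *slack* $q:=s-|\Gamma|\ge1$. We delete the inactive inequalities, so that $G(x^*)=0$. Write $\mathbb R^n_\Gamma$ for the vectors supported in $\Gamma$. The RRCQ then says that $DG(x^*)e<0$ for some $e\in\mathbb R^n_\Gamma$.

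With $L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$, the multiplier sets of [1] are

$$
\Lambda^C=\{\lambda\ge0:(\nabla_xL(x^*,\lambda))_\Gamma=0\},\qquad
\Lambda^B=\{\lambda\ge0:\nabla_xL(x^*,\lambda)=0\}.
$$

Under the RRCQ, $\Lambda^C$ is nonempty, convex and compact [1, Theorem 4.1(ii)].

**Definition 2.1** Put

$$
r:=\min_{\lambda\in\Lambda^C}\|\nabla_xL(x^*,\lambda)\|_\infty,\qquad
\alpha:=\max_{i\notin\Gamma}\|\partial_iG(x^*)\|_\infty,\qquad
R:=\max_{\lambda\in\Lambda^C}\|\lambda\|_1 .
$$

Let $E(m,q)$ be the least number such that $r\le E(m,q)\,\alpha R$ at every nonzero local minimizer, in any dimension $n$, that satisfies the RRCQ and has $m$ active inequalities and slack $q$.

Thus $r=0$ exactly when $\Lambda^B\neq\emptyset$.

Products, quotients and inequalities of vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line. We use three known results.

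**Lemma 2.1** (Lewis [9]) *Let $W\subseteq\mathbb R^M$ be a subspace of dimension $k$, and let $\Omega$ be the set of coordinates on which $W$ does not vanish identically. There are weights $\mu_j>0$ and unit vectors $v_j\in\mathbb R^k$, $j\in\Omega$, such that*

$$
\sum_{j\in\Omega}\mu_jv_jv_j^\top=\mathrm{Id},\qquad W=\{(\mu_j\langle v_j,\xi\rangle)_j:\xi\in\mathbb R^k\},
$$

*where the entries outside $\Omega$ are zero.*

It follows that $\mu_j\le1$ and $\sum_j\mu_j=k$. We set

$$
\|x\|_\mu^2:=\sum_{j\in\Omega}x_j^2/\mu_j,\qquad \pi(y):=\sum_{j\in\Omega}\mu_jy_jv_j .
$$

Then $y\perp W$ if and only if $\pi(y)=0$.

**Lemma 2.2** (Reis and Rothvoss [10, Theorem 1]) *For every $k$-dimensional subspace $X\subseteq\mathbb R^M$, there is $g\in\mathbb R^M_+$ with $\|g\|_0\le Ck$ such that $\frac12\|y\|_1\le\|gy\|_1\le\frac32\|y\|_1$ for all $y\in X$.*

**Lemma 2.3** ([5, Sparsification Theorem]) *Let $A$ have $M$ rows and entries in $[-1,1]$, and let $\|d\|_1\le1$. For each integer $q\ge1$, some $d'$ with $\|d'\|_0\le q$ satisfies $\|Ad-Ad'\|_\infty\le C\sqrt{\log(2+M/q)/q}$.*

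## 3 Positive Vectors with Many Vanishing Coefficients

We begin with three independent lemmas. The first shows that functionals which cannot be annihilated by a positive vector are small modulo a low-dimensional subspace. Its volume estimate is of Sauer–Shelah type, in the spirit of [11].

**Lemma 3.1** *Let $u\ge1$ be an integer, and let $V\subseteq\mathbb R^M$ be a subspace of codimension at most $u$ containing $\mathbf 1$. Let $b_i$, $i\in I$, be linearly independent modulo $V^\perp$, with $|\langle b_i,\mathbf 1\rangle|\le1$. Suppose that no positive vector in $V$ is orthogonal to $u$ of the $b_i$.*

*Then there is $\tau\subseteq I$ with $|\tau|<2u$ such that, for $W:=V^\perp+\operatorname{span}\{b_i:i\in\tau\}$, every $i\in I\setminus\tau$ admits a decomposition $b_i\in W+b_i'+b_i''$ with*

$$
\operatorname{supp}b_i'\subseteq\Omega,\qquad \sum_{j\in\Omega}b'_{ij}v_j=0,\qquad \|b_i'\|_\mu\le C,\qquad\|b_i''\|_1\le C. \tag{3}
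$$

*In particular, $\|b_i'+b_i''\|_1\le C\sqrt u$.*

*Proof* For $\sigma\subseteq I$, let the rows of $Y_\sigma$ be a fixed basis of $V^\perp$ together with the $b_i$, $i\in\sigma$. Their number is $k\le u+|\sigma|$. By Lemma 2.1, the nonzero columns of $Y_\sigma$ have the form $\mu_jBv_j$ with $B$ invertible. Put $\Delta_\sigma=|\det B|$ and $Z_\sigma=Y_\sigma[-1,1]^M$. Volumes and determinants in dimension zero equal $1$.

The zonotope $\sum_j\mu_j[-v_j,v_j]$ lies in the ball of radius $\sqrt k$. Its volume is $2^k\sum_{|J|=k}|\det v_J|\prod_{j\in J}\mu_j$. Since $|\det v_J|\le1$, the Cauchy–Binet formula shows that this is at least $2^k$. Hence

$$
\Delta_\sigma\le\operatorname{vol}Z_\sigma\le5^{u+|\sigma|}\Delta_\sigma .
$$

Let $\rho=1000$, and choose $\tau$ to maximize $\rho^{-|\tau|}\Delta_\tau$.

Write $Z\ominus Q=\{x:x+Q\subseteq Z\}$. Let $Z$ be compact and convex, and let $P$ be the projection along a coordinate vector $e$. Integration over chords gives

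$$
\operatorname{vol}Z\le\operatorname{vol}(Z\ominus[-2e,2e])+4\operatorname{vol}PZ .
$$

Also $P(Z\ominus Q)\subseteq PZ\ominus PQ$. Applying these facts to each coordinate in $\tau$ gives

$$
\operatorname{vol}Z_\tau\le\sum_{\sigma\subseteq\tau}4^{|\tau\setminus\sigma|}\operatorname{vol}(Z_\sigma\ominus Q_\sigma),\qquad Q_\sigma=\{0\}\times[-2,2]^\sigma .
$$

If $Z_\sigma\ominus Q_\sigma\ne\emptyset$, symmetry and convexity give $Q_\sigma\subseteq Z_\sigma$. Some $F\in V\cap[-1,1]^M$ then satisfies $\langle b_i,\mathbf 1+F/2\rangle=0$ for all $i\in\sigma$, so $|\sigma|<u$. If $t=|\tau|\ge2u$, we would obtain

$$
\Delta_\tau\le5^{t+2u}\rho^{u-t}\Delta_\tau\le(25/\sqrt\rho)^t\Delta_\tau<\Delta_\tau .
$$

Thus $|\tau|<2u$.

Fix $i\notin\tau$. Let $\mu$ and $\mu'$ be the weights for $\tau$ and $\tau\cup\{i\}$, extended by zero, and let $b$ minimize $\|b\|_{\mu'}$ over $b_i+W$. A Schur complement and Ball's inequality $\det(\sum_j t_j\mu_jv_jv_j^\top)\ge\prod_jt_j^{\mu_j}$ for $t_j>0$ [12] give

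$$
\rho^2\ge\frac{\Delta_{\tau\cup\{i\}}^2}{\Delta_\tau^2}
=\|b\|_{\mu'}^2\det\Big(\sum_{j\in\Omega}\frac{\mu_j^2}{\mu'_j}v_jv_j^\top\Big)\ge\|b\|^2_{\mu'}\,e^{D-1}.
$$

Here $D=\sum_j\big(\mu'_j-\mu_j-\mu_j\log(\mu'_j/\mu_j)\big)$, with the logarithmic term omitted when $\mu_j=0$. Every summand is nonnegative, and it is at least $\mu'_j/7$ when $\mu'_j>2\mu_j$.

Let $b_i''$ be the restriction of $b$ to $\{\mu'>2\mu\}$, and let $b_i'=b-b_i''$. Then $\|b_i'\|_\mu^2\le2e\rho^2$. By Cauchy–Schwarz, $\|b_i''\|_1^2\le7D\rho^2e^{1-D}\le7\rho^2$.

Finally, subtract from $b'_i$ its $\|\cdot\|_\mu$-orthogonal projection onto $W$. This gives (3). The last assertion follows from $\sum_j\mu_j\le3u$. □

The next lemma samples coordinates while preserving linear constraints exactly. It uses the sub-isotropic walk of Bansal [13]; we include a proof of the form we need.

**Lemma 3.2** *Let $W$ be as in Lemma 2.1, and let $\kappa\ge1$. There is a random $\nu\in\mathbb R^M_+$ with $\mathbb E\nu=\mathbf 1$ and $\nu-\mathbf 1\perp W$. It equals $1$ outside $\Omega$. On $\Omega$ it satisfies $\nu_j\le1/\mu_j$ and has at most $C\kappa(k+1)$ nonzero entries. For every $x$,*

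$$
\mathbb E\langle x,\nu-\mathbf 1\rangle^2\le\frac2\kappa\|x\|_\mu^2,\qquad
\mathbb E\langle x,\nu-\mathbf 1\rangle^4\le\frac C{\kappa^2}\Big(\|x\|_\mu^4+\sum_{j\in\Omega}\frac{x_j^4}{\mu_j^3}\Big). \tag{4}
$$

*Proof* Put $p_j=\min\{1,\kappa\mu_j\}$. We run a martingale $X$ in $[0,1]^\Omega$ starting at $p$, and set $\nu_j=X_j/p_j$. The walk preserves $\sum_jX_j$ and $\nu-\mathbf 1\perp W$. It moves only the set $J$ of fractional coordinates, and stops when $|J|\le2k+2$.

Before it stops, the admissible directions form a subspace $H\subseteq\mathbb R^J$ of dimension greater than $|J|/2$. There is a nonzero $U\succeq0$ with range in $H$ and $U\preceq2\operatorname{diag}U$. Otherwise, separation would give $P\succeq0$ such that $P-2\operatorname{diag}P$ is positive definite on $H$. This is impossible: after its nonzero diagonal entries are normalized to $1$, $P$ has at most $|J|/2$ eigenvalues above $2$.

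For each $J$, fix a finitely supported symmetric random direction with covariance $U$. Scale it as far as possible subject to all its values being feasible steps of length at most $\min_j\sqrt{p_j}$. With probability bounded below, each step fixes a coordinate or has this maximal length. A bounded martingale converges, so the walk stops almost surely. All assertions except (4) follow.

Put $w_j=x_j/p_j$ if $p_j<1$, and $w_j=0$ otherwise. The predictable quadratic variation of $\langle w,X\rangle$ is at most $2A$, where $A=\sum_jw_j^2\langle X_j\rangle$. Moreover,

$$
\mathbb E[A_\infty-A_t\mid\mathcal F_t]\le B_t:=\sum_jw_j^2X_j(t).
$$

Taking $t=0$ proves the first bound. Since $B$ is a martingale,

$$
\mathbb EA_\infty^2\le2\,\mathbb E\sum_t(A_t-A_{t-1})B_{t-1}=2\,\mathbb EA_\infty B_\infty .
$$

Consequently, $\mathbb EA_\infty^2\le4\mathbb EB_\infty^2\le4B_0^2+8\sum_jw_j^4p_j$. The squared increments of $\langle w,X\rangle$ are at most $B_0$. The Burkholder–Rosenthal inequality [14] now gives the second bound. □

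The third lemma provides Gaussian lower tails on any central section of a cube.

**Lemma 3.3** *For every subspace $U\subseteq\mathbb R^N$, there is a random $w\in U\cap[-1,1]^N$ such that, for all $x\in\mathbb R^N$ and all $h\in U$ with $\|h\|_\infty\le1/4$,*

$$
\mathbb E\langle x,w\rangle^2\le\|x\|^2,\qquad \mathbb P\big(\langle x,w\rangle\le\langle x,h\rangle\big)\ge\tfrac14e^{-12\|h\|^2}.
$$

*Proof* Let $\chi(t)=\cos(\pi t/2)$ on $[-1,1]$, and let $\chi=0$ elsewhere. Give $w$ the density $p$ on $U$ proportional to $\prod_l\chi(w_l)^2$. The first bound follows from the Brascamp–Lieb variance inequality [15].

Replace the factors $\chi(w_l)^2$, one at a time, by the even log-concave functions

$$
\chi(w_l+h_l)\chi(w_l-h_l)=\big(\chi(w_l)^2-\sin^2(\pi h_l/2)\big)_+ .
$$

Coordinates that vanish on $U$ need no replacement. For the others, the marginal of $w_l$ just before its replacement is $\chi^2$ times an even log-concave function, by Prékopa's theorem. Both that function and the ratio of the new factor to the old one are nonincreasing in $|w_l|$.

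Since $\int\chi^2=1$, Chebyshev's association inequality shows that each replacement retains at least the fraction $1-2\sin^2(\pi h_l/2)\ge e^{-6h_l^2}$ of the integral. Symmetry and Cauchy–Schwarz therefore give

$$
e^{-6\|h\|^2}\le\int_U\sqrt{p(w+h)p(w-h)}\,dw\le2\Big(\int_{\langle x,w\rangle\le0}p(w+h)\,dw\Big)^{1/2}. \qquad\square
$$

**Theorem 3.1** *There are absolute constants $c_0,T_0>0$ with the following property. Let $M,u$ be positive integers with $u\ge\log M$ and $T:=M/u\ge T_0$. Let $V\subseteq\mathbb R^M$ be a subspace of codimension at most $u$ containing $\mathbf 1$. Suppose that $|I|\ge M/4$ and that $a_i\in V$, $b_i\in\mathbb R^M$, $i\in I$, satisfy*

$$
\langle b_i,a_l\rangle=\delta_{il},\qquad\langle b_i,\mathbf 1\rangle=1,\qquad\|a_i\|_\infty\le\theta:=c_0\sqrt{\frac{\log T}u}.
$$

*Then some positive vector in $V$ is orthogonal to $u$ of the $b_i$.*

*Proof* Suppose not. We take $c_0$ small and $T_0$ large; the constants $C$ do not depend on them. Note that $\theta\le c_0$ and $u\ge\log T_0$.

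Apply Lemma 3.1. At least $M/5$ indices lie outside $\tau$, and we consider only these. Put $\beta_i=b_i'+b_i''$. The functionals $b_i$ and $\beta_i$ agree on $W^\perp\subseteq V$, and $a_i\perp W$. Hence, for any $\nu$ from Lemma 3.2,

$$
|\langle b_i',a_i\rangle-1|\le C\theta,\qquad\mathbb E|\langle b_i,\nu\rangle|\le C. \tag{5}
$$

*Claim.* There are $z^0\in V$ and finitely many $\omega_l\in\mathbb R^M_+$, with $\sum_l\omega_l\le z^0$, having the following property. Put

$$
U=\Big\{w:\sum_lw_l\omega_l\perp W\Big\},\qquad x_i=(\langle\beta_i,\omega_l\rangle)_l .
$$

For at least $MT^{-1/8}$ indices $i$, there is $h_i\in U$ such that

$$
|\langle b_i,z^0\rangle|\le C,\quad\|x_i\|\le T,\quad\langle x_i,h_i\rangle\ge\tfrac12,\quad\|h_i\|^2\le Cu\theta^2,\quad\|h_i\|_\infty\le Cc_0. \tag{6}
$$

*Case 1: $u\ge\log^2T$.* We correct the error of each sample on a fresh sample. Choose $p$ with $4^p\ge M$. Let $\nu^0,\dots,\nu^{p-1}$ be independent samples from Lemma 3.2, with $\kappa$ a large absolute constant, and let $\nu^p=\mathbf 1$. Put $z^0=\sum_{l=0}^p2^{-l}\nu^l$. As the vectors $\omega$, take all nonzero $2^{-l}\nu^l_je_j$ with $j\in\Omega$.

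Fix $i$. Define vectors supported in $\Omega$ by $y^0=a_i\mathbf 1_\Omega$ and

$$
y_j^{l+1}=-\big\langle v_j,\pi\big((\nu^l-\mathbf 1)y^l\big)\big\rangle .
$$

The vector $y^l$ is independent of $\nu^l$. Since $\sum_{j'}\mu_{j'}\langle v_j,v_{j'}\rangle^2=1$, Jensen's inequality and (4) give

$$
\max_j\mathbb E(y_j^{l+1})^4\le C\kappa^{-2}\max_j\mathbb E(y_j^l)^4 .
$$

Our choice of $\kappa$ thus ensures $\mathbb E(y_j^l)^4\le(4^{-l}\theta)^4$.

We have $\pi(\nu^ly^l)=\pi(y^l)-\pi(y^{l+1})$, $\pi(y^0)=0$ and $y^{p+1}=0$. Hence $F=\sum_l\nu^ly^l$ is orthogonal to $W$. Equivalently, the vector $h_i$ with entries $2^ly^l_j$ belongs to $U$. Each level $l<p$ contributes at most $Cu$ entries, and level $p$ contributes at most $4^p$. By independence,

$$
\mathbb E\|h_i\|^2\le Cu\theta^2,\qquad\mathbb E\|h_i\|_4^4\le Cu\theta^4\le Cc_0^4 .
$$

By (3), $\langle b_i',y^l\rangle=0$ for $l\ge1$. Therefore

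$$
\langle x_i,h_i\rangle=\langle b_i',a_i\rangle+\sum_l\langle b_i'y^l,\nu^l-\mathbf 1\rangle+\langle b_i'',F\rangle ,
$$

and (3)–(5) give $\mathbb E|\langle x_i,h_i\rangle-1|\le C\theta$. Also, $\mathbb E(\nu_j^l)^2\le1/\mu_j$ and (3) give $\mathbb E\|x_i\|\le C$.

By Markov's inequality, each $i$ satisfies (6) with probability at least $1/2$. Some outcome therefore serves $M/10$ indices, which proves the claim in this case.

*Case 2: $u<\log^2T$.* Take one sample $\nu$ with $\kappa=u^2$. Put $S=\Omega\cap\operatorname{supp}\nu$, so $|S|\le Cu^3$, and put $B=\sum_j\mu_j\nu_jv_jv_j^\top$. By (4),

$$
\mathbb E\|B-\mathrm{Id}\|_F^2\le6/u,\qquad\mathbb E\|\pi(\nu a_i)\|^2\le6\theta^2/u .
$$

Using (3)–(5) and Markov's inequality, fix $\nu$ such that $B$ is invertible and at least $M/10$ indices, called *good*, satisfy

$$
|\langle b_i,\nu\rangle|+\|\nu b_i''\|_1\le C,\qquad\|\nu\beta_i\|_1\le C\sqrt u,
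$$

$$
|\langle b_i',\nu a_i\rangle-1|\le C\theta,\qquad\|B^{-1}\pi(\nu a_i)\|\le C\theta/\sqrt u .
$$

For good $i$, define $F_j=\nu_j(a_{ij}-\langle v_j,B^{-1}\pi(\nu a_i)\rangle)$ on $S$, and $F_j=0$ elsewhere. Then $F\perp W$, $|F|\le2\theta\nu$ and $\langle\beta_i,F\rangle\ge1/2$. Consequently,

$$
\sum_{j\in S}\nu_j|y_j|\ge\frac1{4\theta}\qquad\text{for all }y\in\beta_i+W. \tag{7}
$$

We now reduce $S$ to $Cu$ coordinates that serve many indices at once. For an ordered $u$-tuple $\sigma$ of good indices, let $X_\sigma\subseteq\mathbb R^S$ be spanned by $\mathbf 1$ and the restrictions of $\nu y$, where $y\in W+\operatorname{span}\{\beta_i:i\in\sigma\}$. Its dimension is at most $4u+1$.

Take $g'$ from Lemma 2.2 for $X_\sigma$. By Hahn–Banach, $g'$ agrees, as a functional on $X_\sigma$, with some $g''$ satisfying $\|g''\|_\infty\le3/2$. By Carathéodory's theorem, $2\cdot\mathbf 1-g''$ agrees on $X_\sigma$ with a nonnegative vector having at most $4u+1$ nonzero entries. Adding this vector to $g'$ gives $g^\sigma\ge0$ with

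$$
\|g^\sigma\|_0\le Cu,\qquad g^\sigma-2\cdot\mathbf 1\perp X_\sigma,\qquad\|g^\sigma y\|_1\ge\tfrac12\|y\|_1\quad(y\in X_\sigma).
$$

The entries of $g^\sigma$ sum to $2|S|$, so the vector $\lceil ug^\sigma\rceil$ takes at most $u^{Cu}$ values. One value is shared by a fraction at least $u^{-Cu}$ of all tuples. These tuples must involve at least $u^{-C}M/10\ge MT^{-1/8}$ indices.

Let $g$ be the vector $g^\sigma$ of one such tuple. Put $z^0=\nu g$ on $S$ and $z^0=2\nu$ elsewhere. Then $z^0-2\nu\perp W$, so $z^0\in V$. As the vectors $\omega$, take $z^0_je_j$ with $j\in\operatorname{supp}g$.

Suppose that $i$ occurs in one of these tuples $\sigma$. Then $\|g-g^\sigma\|_\infty\le1/u$, and so

$$
|\langle b_i,z^0\rangle|\le C+\|\nu\beta_i\|_1/u\le C,\qquad \|x_i\|\le C|S|\sqrt u\le T .
$$

By (7), also $\sum_{j\in S}z^0_j|y_j|\ge1/(16\theta)$ for all $y\in\beta_i+W$. Duality of $\ell_1$ and $\ell_\infty$ gives $h_i\in U$ with $\|h_i\|_\infty\le8\theta$ and $\langle x_i,h_i\rangle\ge1/2$. This vector has at most $Cu$ entries, so (6) holds. The claim is proved.

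*Completion of the proof.* Take $w$ from Lemma 3.3 and put $z=z^0+\sum_lw_l\omega_l$. Then $z\in V$, $z\ge0$ and $\langle b_i,z\rangle=\langle b_i,z^0\rangle+\langle x_i,w\rangle$.

For $i$ satisfying (6), apply that lemma with $h=-C_1h_i$. Here $C_1$ is an absolute constant large enough that $\langle b_i,z^0\rangle+\langle x_i,h\rangle\le-1$. For small $c_0$, we have $\|h\|_\infty\le1/4$ and $12\|h\|^2\le\frac18\log T$. Together with Chebyshev's inequality, this yields

$$
\mathbb P\big(-2T^2\le\langle b_i,z\rangle\le-1\big)\ge\tfrac14T^{-1/8}-T^{-2}\ge\tfrac18T^{-1/8}.
$$

Thus some $z$ puts at least $uT^{3/4}/8$ of the values $\langle b_i,z\rangle$ in $[-2T^2,-1]$.

Divide this interval into at most $C\sqrt T\log T$ pieces whose endpoints have ratio at most $1+T^{-1/2}$. One piece contains the values for a set $I_1$ of $2u$ indices. For a suitable $t>0$, the vector $z'=\mathbf 1+tz\ge\mathbf 1$ then satisfies $|\langle b_i,z'\rangle|\le T^{-1/2}$ on $I_1$.

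Apply Lemma 3.1 again, to the subspace $\{y/z':y\in V\}$ and the functionals $\sqrt T\,z'b_i$, $i\in I_1$. Some $i\in I_1$ lies outside the resulting set $\tau$. Pairing its decomposition with $a_i/z'$ gives

$$
\sqrt T\le C\sqrt u\,\theta\le C\sqrt{\log T},
$$

which is false for large $T_0$. □

## 4 Approximate First-Order Optimality Condition

**Proposition 4.1** *Let $1\le q<m$. Let $A$ have $m+1$ rows and entries in $[-1,1]$, and let $H\subseteq\mathbb R^{m+1}$ be a subspace. Suppose that $Ad+h\ge\varepsilon\mathbf 1$, where $\|d\|_1\le1$, $h\in H$ and $\varepsilon>C\psi(m,q)$. Then $Ad'+h'>0$ for some $h'\in H$ and some $d'$ with $\|d'\|_0\le q$.*

*Proof* Put $M=m+1$, $u=\max\{M-q,\lceil\log M\rceil\}$ and $T=M/u$.

If $T<T_0$, then $m$ is bounded or $m-q\ge cm$. In both cases $\varphi(q)\le C\psi(m,q)$. Lemma 2.3, or the choice $d'=0$, gives $\|Ad-Ad'\|_\infty\le C\varphi(q)$, which suffices.

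Let $T\ge T_0$. Among the representations of $z=Ad+h$ with $\|d\|_1\le1$, choose one of smallest support. The columns $A_i$ that it uses are independent modulo $H$. Indeed, a dependence would remove a column without increasing $\|d\|_1$.

We may assume that their number $N$ exceeds $q$. Together with $H$, they then span a subspace of codimension at most $u$. Since $N\ge3M/4$, the set $I=\{i:0<|d_i|\le2/M\}$ has at least $M/4$ elements.

Divide this subspace entrywise by $z$, put $a_i=d_iA_i/z$, and let $b_i$ represent the coefficient of $a_i$. Then $\langle b_i,\mathbf 1\rangle=1$ and $\|a_i\|_\infty\le2/(M\varepsilon)$ for $i\in I$. The definition of $u$ gives $\sqrt{u/\log T}\le C/\varphi(m-q)$, so Theorem 3.1 applies. It produces a positive vector using at most $N-u\le q$ columns. □

**Theorem 4.1** (Necessary optimality condition) *Let $x^*\ne0$ be a local minimizer of (2) that satisfies the RRCQ and has $m$ active inequalities and slack $1\le q<m$. Then some $\lambda\in\Lambda^C$ satisfies*

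$$
\|\nabla_xL(x^*,\lambda)\|_\infty\le C\,\alpha R\,\psi(m,q).
$$

*Proof* All derivatives are evaluated at $x^*$. Assume $r>0$. For $i\notin\Gamma$, the Karush–Kuhn–Tucker conditions on $\mathbb R^n_{\Gamma\cup\{i\}}$ give $\lambda\in\Lambda^C$ with $\partial_iL=0$. Hence $|\partial_if|\le\alpha R$, and so $0<r\le2\alpha R$.

By the minimax theorem, there is $d$, supported outside $\Gamma$, such that $\|d\|_1\le1$ and $\langle\nabla_xL(x^*,\lambda),d\rangle\le-r$ for all $\lambda\in\Lambda^C$. Put $\eta=r/(2R)$. Linear programming duality gives

$$
\min\{\langle\nabla f,d+e\rangle:e\in\mathbb R^n_\Gamma,\ DG\,(d+e)\le-\eta\mathbf 1\}
=\max_{\lambda\in\Lambda^C}\big(\langle\nabla_xL,d\rangle+\eta\|\lambda\|_1\big)\le-\frac r2 .
$$

Let $e$ attain the minimum, and set

$$
B=-\frac1\alpha\begin{pmatrix}\nabla f^\top/R\\ DG\end{pmatrix}.
$$

The columns of $B$ outside $\Gamma$ have entries in $[-1,1]$, and $B(d+e)\ge\frac r{2\alpha R}\mathbf 1$.

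If the asserted bound failed, Proposition 4.1 with $H=B\mathbb R^n_\Gamma$ would give $w$ with $Bw>0$ and at most $q$ nonzero entries outside $\Gamma$. For small $t>0$, the point $x^*+tw$ would be feasible and have a smaller objective value. This is a contradiction. □

In this proof $H\ne\{0\}$, so the elementary reduction to independent columns already leaves at most $m$ of them. This is why only $q<m$ needs an estimate.

## 5 Sharpness of the Optimality Condition

Call $A\in[-1,1]^{m\times N}$ a *$(q,\varepsilon)$-obstruction*, where $\varepsilon>0$, if $A\mathbf 1\ge\varepsilon N\mathbf 1$ but no $y$ with $\|y\|_0\le q$ satisfies $Ay>0$. Repeating rows or decreasing $q$ preserves this property.

*Example 5.1* Given a $(q,\varepsilon)$-obstruction, consider

$$
\min x_0\quad\text{s.t.}\quad(1-x_0)\mathbf 1-Ay\le0,\quad\|(x_0,y)\|_0\le q+1 .
$$

No feasible point has $0<x_0<1$, so $x^*=(1,0)$ is a local minimizer with slack $q$. The RRCQ holds along the $x_0$-axis. The set $\Lambda^C$ is the unit simplex, so $R=1$ and $\alpha\le1$. For $\lambda\in\Lambda^C$,

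$$
\|\nabla_xL(x^*,\lambda)\|_\infty=\|A^\top\lambda\|_\infty\ge\langle\lambda,A\mathbf 1\rangle/N\ge\varepsilon .
$$

Hence $E(m,q)\ge\varepsilon$.

The example also shows that the vector $\lambda^*$ in [1, Theorem 4.1(iii)] must be understood as a multiplier of the problem. For $\lambda^*=0$, the strict qualification reduces to the RRCQ, and here $\Lambda^B=\emptyset$.

For $q$ close to $m$, we need a matrix with bounded entries whose inverse behaves like a random matrix.

**Lemma 5.1** *For every sufficiently large even $N$ and every integer $1\le t\le N$, there is an invertible $N\times N$ matrix $B$ with entries bounded by $C$ such that*

$$
|\langle x,B^{-1}y\rangle|\le\frac CN\,t^{3/2}\sqrt{\log(eN/t)}
$$

*for all $x,y\in\{0,\pm1\}^N$ with at most $t$ nonzero entries.*

*Proof* Let $O$ be Haar distributed on $SO(N)$, equipped with the geodesic Frobenius metric. An odd $\ell$-Lipschitz function of $O$ has mean zero, and its modulus exceeds $\xi\ell$ with probability at most $2e^{-cN\xi^2}$ [16].

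Clip the entries of $O$ to $[-a/\sqrt N,a/\sqrt N]$, obtaining $\tilde O$, and put $D=O-\tilde O$. Each row and column has at most $N/a^2$ clipped entries. Hence the odd function $\langle x,Dy\rangle$ has Lipschitz constant at most

$$
\min\big\{\|x\|\|y\|,\ \sqrt N\|x\|\|y\|_\infty/a,\ \sqrt N\|x\|_\infty\|y\|/a\big\}.
$$

Split each vector of a $1/4$-net of the unit sphere into its entries of modulus above $\sqrt{a/N}$ and a flat remainder. By a union bound, with high probability all terms of $\langle x,Dy\rangle$ involving a flat part have modulus at most $Ca^{-1/2}$.

The remaining term is bounded by the norm of a submatrix of $D$ with at most $N/a$ rows and columns. Nets for all such submatrices involve at most $\exp(CN\log a/a)$ pairs of vectors. With high probability, these norms are therefore at most $C\sqrt{\log a/a}$. For a large absolute constant $a$, we conclude that $\|D\|\le1/2$ with probability at least $3/4$.

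Now let $x,y$ be as in the statement. On the symmetric set $\{\|D\|\le1/2\}$, the function $\langle x,\tilde O^{-1}y\rangle$ is odd and $4t$-Lipschitz. Extend it to $SO(N)$ with the same constant and take the odd part. A union bound over at most $(2eN/t)^{2t}$ pairs bounds all these functions by $Ct\sqrt{t\log(eN/t)/N}$ with probability at least $3/4$. Take $B=\sqrt N\,\tilde O$ on the intersection of the two events. □

**Proposition 5.1** *For all $1\le q<m$, there is a $(q,c\psi(m,q))$-obstruction with $m$ rows.*

*Proof* The identity matrix is a $(q,1/m)$-obstruction. We may therefore assume that $m$ is large and $u:=m-q\ge8$.

Put $t=\lfloor u/4\rfloor$, and choose an even $N\in\{m-t-1,m-t\}$. Then $N-t\ge q$. Take $B$ from Lemma 5.1, and partition its rows into $t$ nonempty blocks of size at most $2N/t$. For each block, append the negative of its average row. Call the result $\hat B$, and define

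$$
A=\hat B\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}N\Big)+\frac\gamma N\mathbf 1\mathbf 1^\top,\qquad\gamma=c\sqrt{\frac t{\log(eN/t)}} .
$$

This matrix has at most $m$ rows, its entries are bounded by $C$, and $A\mathbf 1=\gamma\mathbf 1$.

Suppose that $Ay>0$ and $\|y\|_0\le q$. Adding the average inequality of a block to its appended inequality shows that $y$ has positive mean. Normalize so that $y=\mathbf 1+w$ with $w\perp\mathbf 1$. Every entry of $Bw$ exceeds $-\gamma$, and every block average is below $\gamma$. Thus $Bw$ has $\ell_1$-norm at most $6\gamma N/t$ on each block.

Choose a set $\tau$ of $t$ indices on which $y$ vanishes. Applying Lemma 5.1 with one signed index from each block gives

$$
t=|\langle B^{-\top}\mathbf 1_\tau,Bw\rangle|
\le\frac{6\gamma N}t\sum_{\text{blocks }J}\max_{j\in J}|(B^{-\top}\mathbf 1_\tau)_j|
\le C\gamma\sqrt{t\log(eN/t)} .
$$

This is impossible when the constant in $\gamma$ is small. After rescaling, $A$ is an obstruction with $\varepsilon\ge\frac cm\sqrt{u/\log(em/u)}$. Together with the identity matrix, this settles $q>m/2$. For $q\le m/2$ it gives $\varepsilon\ge c/\sqrt m$, which suffices whenever $q\ge m/C_2$ for a fixed constant $C_2$.

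It remains to treat $q<m/C_2$, where we use random signs as in [5,7]. We may assume $q\ge64$. Put $N=2q$ and $\varepsilon=c\varphi(q)$, and let $\xi$ be uniform on $\{\pm1\}^N$. If $y$ is supported in a set $J$ of size $q$, then

$$
\mathbb P\Big(\langle y,\xi\rangle\le0,\ \sum_{i\in J}\xi_i\ge-2\sqrt q\Big)\ge\frac14,\qquad
\mathbb P\Big(\sum_{i\notin J}\xi_i\ge2\sqrt q+\varepsilon N\Big)\ge e^{-C(1+\varepsilon^2q)}.
$$

The first estimate follows from symmetry and Chebyshev's inequality, and the second is the reverse Chernoff bound [7]. The two events are independent. Conditioned on $\sum_i\xi_i\ge\varepsilon N$, each halfspace $\{\langle y,\xi\rangle\le0\}$ thus has probability at least $\eta=c\sqrt{q/m}$.

These halfspaces have VC dimension at most $N$. By the $\varepsilon$-net theorem [17], some $CN\eta^{-1}\log(2/\eta)$ points in the support of the conditional distribution meet all of them. For large $C_2$, this number is at most $m$. Take these points as the rows of $A$. □

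Combining Theorem 4.1, Example 5.1 and Proposition 5.1 proves the main result.

**Theorem 5.1** (Sharp residual) *There are absolute constants $c,C>0$ such that, for all $1\le q<m$,*

$$
c\,\psi(m,q)\le E(m,q)\le C\,\psi(m,q).
$$

*The lower bound holds already for linear $f$, affine $G$ and $\|x^*\|_0=1$. In particular, $E(m,q)E(m,m-q)\asymp1/m$.*

## 6 Conclusions

For inequality constraints, Theorem 5.1 determines up to absolute constants how far the first-order condition under the RRCQ can be strengthened toward a Fréchet multiplier. Propositions 4.1 and 5.1 also determine the order of the margin needed for a positive combination with any prescribed number of terms below the dimension.

The proofs make no attempt to optimize constants or to give efficient algorithms. We have not determined the sharp residual in the presence of equality constraints or for semidefinite cones. The reciprocity between $q$ and $m-q$ arises here from separate estimates, and a direct explanation of it would be of interest.

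## References

1. Pan, L., Luo, Z., Xiu, N.: Restricted Robinson constraint qualification and optimality for cardinality-constrained cone programming. J. Optim. Theory Appl. **175**, 104–118 (2017)
2. Červinka, M., Kanzow, C., Schwartz, A.: Constraint qualifications and optimality conditions for optimization problems with cardinality constraints. Math. Program. **160**, 353–377 (2016)
3. Mehlitz, P.: On the linear independence constraint qualification in disjunctive programming. arXiv:1902.01614 (2019)
4. Xiao, Z., Ye, J.J.: Optimality conditions and constraint qualifications for cardinality constrained optimization problems. arXiv:2209.08428 (2022)
5. Grønlund, A., Larsen, K.G., Mathiasen, A.: Optimal minimal margin maximization with boosting. In: Proc. ICML (2019). arXiv:1901.10789
6. Reis, V., Rothvoss, T.: Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614 (2022)
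7. Klein, P., Young, N.E.: On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput. **44**, 1154–1172 (2015)
8. Tinarrage, R.: Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854 (2026)
9. Lewis, D.R.: Finite dimensional subspaces of $L_p$. Studia Math. **63**, 207–212 (1978)
10. Reis, V., Rothvoss, T.: Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147 (2026)
11. Vershynin, R.: Integer cells in convex sets. Adv. Math. **197**, 248–273 (2005)
12. Ball, K.: Volumes of sections of cubes and related problems. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math., vol. 1376, pp. 251–260. Springer (1989)
13. Bansal, N.: On a generalization of iterated and randomized rounding. In: Proc. STOC, pp. 1125–1135 (2019)
14. Burkholder, D.L.: Distribution function inequalities for martingales. Ann. Probab. **1**, 19–42 (1973)
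15. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)
16. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
17. Haussler, D., Welzl, E.: $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom. **2**, 127–151 (1987)
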